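# A Lower Bound on Intra-Server Balancing in Hierarchical Birkhoff–von Neumann Decomposition, Tight for Diffuse Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Birkhoff–von Neumann decomposition schedules traffic among $n$ servers with $m$ GPUs each from the top down. It fixes the server-to-server links from aggregated demand and then assigns GPUs to the links, moving data inside servers where necessary. On some inputs, the construction of Wu, Chang, Lee and Chao either takes $m$ times as long as a flat decomposition or makes $2(1-1/m)$ intra-server transfers per packet. We ask how far any top-down scheme can improve these figures.

For fixed $m\ge2$ and $n\to\infty$, a top-down scheme that takes $S$ times the flat completion time needs at least $\max\{1-\gamma_mS,\,2-2\beta_mS\}-o(1)$ transfers per packet in the worst case. Here $\beta_m=1-(1-1/m)^m$, and $\gamma_m$ decreases from $2/3$ to the Karp–Sipser constant $0.544\ldots$ The bound survives $n^{1+o(1)}$ bits of arbitrary GPU-level information. We attain it asymptotically for every $S\ge1$ when data is divisible and each GPU pair carries a vanishing fraction of the largest port load. At $S=1$ we attain it for all traffic.

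## I. Introduction

All-to-all exchanges among GPUs, such as those in mixture-of-experts training, use fast links inside each server and a slower crossbar between servers. If every GPU sends and receives at most $\Delta$ units of data, a Birkhoff–von Neumann (BvN) decomposition [2], [3] of the $mn\times mn$ traffic matrix finishes in time $\Delta$. It moves no data inside any server, but it is expensive to compute.

Recent schedulers therefore decompose an $n\times n$ server-level matrix instead. FAST [4] does so after equalizing the traffic of each server pair across its GPUs. Wu, Chang, Lee and Chao [1] give a general hierarchical decomposition, a balancing algorithm built from unit transfers, and a stability theorem under dynamic frame sizing (DFS). Scheduling a core from aggregated demand also underlies path switching in Clos networks [5].

Balancing does two jobs in these designs. It relieves overloaded GPUs, which any fast schedule must do. It also compensates for the hierarchy, because links chosen from aggregates may all want the same GPU at once. The second job remains when all GPUs are equally loaded. This paper measures its cost.

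We consider all *top-down* schemes, in which a feasible server-level schedule is fixed from block summaries and each packet crosses the crossbar once. Let $S$ be the completion time divided by $\Delta$, and let $\rho$ be the number of intra-server transfers per unit of data. Define

$$
\beta_m=1-\Big(1-\frac1m\Big)^m,\qquad 
\gamma_m=\max_{0\le x\le1}\Big\{2-2\Big(1-\frac xm\Big)^m-x^2\Big\}, \tag{1}
$$

$$
f_m(S)=\max\{1-\gamma_mS,\ 2-2\beta_mS,\ 0\}. \tag{2}
$$

Since $(1-x/m)^m$ increases with $m$, the constants $\gamma_m$ decrease to $0.544\ldots$ Our contributions are the following.

1. For large $n$, every top-down scheme has $\rho\ge f_m(S)-o(1)$ on some input, even with $n^{1+o(1)}$ bits of advice. A slightly weaker explicit bound holds for uniform server-level demand and $o(n^2)$ bits.
2. For divisible, diffuse traffic, meaning that every entry is small compared with $\Delta$, we attain the whole curve $f_m$ asymptotically for every $m$. The hard inputs are themselves diffuse.
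3. For arbitrary traffic, we attain $S=1$ with the optimal $\rho=2(1-1/m)^m<0.74$. We also attain $\rho=0$ with $S<2.32$.
4. For diffuse Poisson traffic with known rates and GPU load $\lambda$, the worst-case transfer rate needed for stability is asymptotically $f_m(1/\lambda)$ per packet. Here the links may depend on server-level rates and arrivals only.

The constants have precedents. The value $\beta_m$ is the occupancy probability familiar from one round of parallel iterative matching [6]. The limit of $\gamma_m$ is due to Karp and Sipser [7], and $\gamma_m$ is an instance of the matching formula for random trees in [8]. The closest technique is that of Nuti and Vondrák [9]. They attain $0.544$ in contention resolution for matchings with vanishing edge probabilities, and we borrow their idea of making every edge see the same random tree. In their problem the edges are sampled independently. In ours the scheduler designs the links, so the lower bound must cover every design. The construction must also respect a hard limit of $m$ links per server and account for transfers.

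Section II defines the model, and Section III analyzes a single set of links. Sections IV and V prove the lower and upper bounds. Section VI treats arbitrary and dynamic traffic. Section VII gives numerical values, and Section VIII concludes.

## II. System Model

### A. Two-Tier Fabric and Transfers

As in [1], there are $n$ servers with $m\ge2$ GPUs each, joined by an $mn\times mn$ crossbar with unit port rate. Each GPU has a sending *port* and a receiving *port*. The $m$ sending ports of a server form a *node*, and so do its $m$ receiving ports.

The traffic matrix $X=(x_e)$ is nonnegative and consists of $n^2$ blocks of size $m\times m$. Let $A_{ij}$ be the sum of block $(i,j)$, and let $W=\sum_ex_e$. We say that $X$ has *scale* $\Delta$ if all row and column sums are at most $\Delta$. It is *$\delta$-diffuse* if, in addition, every entry is at most $\delta\Delta$. Data is divisible unless stated otherwise, so our lower bounds also cover indivisible packets.

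**Definition 1 (Link matrix and pattern).** A *link matrix* is an $n\times n$ nonnegative integer matrix $K$ with row and column sums at most $m$. A *pattern* for $K$ is an $mn\times mn$ subpermutation matrix with at most $K_{ij}$ ones in block $(i,j)$. Each one is called a *link* and is assigned an entry of the same block, whose data it carries. A link at position $(u',v')$ that carries entry $(u,v)$ has *cost* $\mathbf 1\{u'\ne u\}+\mathbf 1\{v'\ne v\}$.

The two terms of the cost are the column transfer and the row transfer of [1, Sec. IV].

### B. Top-Down Schemes

A *plan* assigns a duration $t_K\ge0$ to every link matrix. Its length is $T=\sum_Kt_K$. A *refinement* for $X$ divides each $t_K$ among patterns for $K$, so that exactly $x_e$ units of each entry $e$ are carried. Its transfer volume $C$ is the sum, over all its links, of duration times cost. We put $S=T/\Delta$ and $\rho=C/W$.

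**Definition 2 (Top-down scheme).** The *summary* of $X$ consists of $\Delta$ and of each block up to permutations of that block's rows and columns. A *top-down scheme with $b$ bits of advice* chooses its plan from the summary and a $b$-bit string, which may be any function of $X$. It then chooses a refinement with full knowledge of $X$.

The summary determines the block sums and the block scales. Hence the scheme of [1], with or without balancing, is top-down with $b=0$. Its link matrices have the form $mQ$, where $Q$ is a subpermutation matrix.

For example, suppose that every block row and block column has $d$ nonzero blocks, each with a single entry equal to one. Suppose also that every port has load $\Delta=d/m$. Without balancing, each of these blocks has scale one, so [1] gives $S=m$. With balancing, all but a $1/m$ fraction of each block changes row, and the same fraction changes column. This gives $S=1$ and $\rho=2(1-1/m)$.

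## III. The Conflict Graph of a Set of Links

### A. Preliminaries

Let $F$ be a bipartite graph on sending and receiving nodes. A *labeling* gives each end of each edge a label in $\{1,\dots,m\}$, which names a port of that node. The labeling is *uniform* if all labels are independent and uniformly distributed.

The *conflict graph* $G$ has the ports as vertices. Each edge of $F$ becomes an edge between the two ports that it names. Write $\nu(G)$ for the matching number and $\kappa(G)$ for the number of non-isolated vertices.

We divide the edges of a finite multigraph into three random *classes*. Class 0 is a uniformly chosen maximum matching. Each non-isolated vertex missed by it picks a uniform incident edge, and the picked edges form class 1. All other edges form class 2. Missed vertices are pairwise nonadjacent, so class 1 has $\kappa-2\nu$ edges. The distribution of an edge's class depends only on its component.

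We use a theorem of Erdős and Sachs [11]: for $d\ge2$ and $g\ge3$, there is a simple $d$-regular graph of girth at least $g$ with at most $d^g$ vertices. The *double cover* of a graph joins sending node $i$ to receiving node $j$ whenever $i$ and $j$ are adjacent. It has the same degrees and no smaller girth.

The following form of the leaf-removal argument is standard [7], [8]. In a finite tree, set $\sigma(u\to v)=1$ if $\sigma(w\to u)=0$ for all neighbors $w\neq v$ of $u$, and set $\sigma(u\to v)=0$ otherwise. Let

$$
D_v=\sum_{u\sim v}\sigma(u\to v),\qquad y_v=\tfrac12\min\{D_v,2\}.
$$

**Lemma 3.** *In a finite tree, $y_u+y_v\ge1$ for every edge $uv$, and $\nu=\sum_vy_v$.*

**Proof.** If $D_u=0$, then $\sigma(u\to v)=1$ and $\sigma(v\to u)=0$. The latter means that $v$ receives a second 1, so $y_v=1$. If $D_u,D_v\ge1$, both values are at least $1/2$. Thus $y$ is a fractional vertex cover, and $\nu\le\sum_vy_v$.

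If $D_v=1$ and $\sigma(u\to v)=1$, then $\sigma(v\to u)=1$ and $D_u=1$. This pairs up the vertices with $D=1$. If $D_v\ge2$, every $u$ with $\sigma(u\to v)=1$ has $D_u=0$. Root the tree. At least one such $u$ is a child of $v$, and we match $v$ to it. The resulting matching has size $\sum_vy_v$. ∎

### B. Uniform Labels

**Lemma 4.** *Label the infinite $m$-regular tree uniformly. Almost surely, all components of its conflict graph are finite. Every port has $\mathbb E y_v=\gamma_m/2$, and every edge has class $k$ with probability $\pi_k$, where*

$$
\pi_0=\gamma_m,\qquad \pi_1=2(\beta_m-\gamma_m),\qquad \pi_2=1-2\beta_m+\gamma_m .
$$

**Proof.** The component of an edge consists of two independent Galton–Watson trees, joined by that edge, with offspring law $\mathrm{Bin}(m-1,1/m)$. The offspring mean is below one, so the component is finite.

Let $x$ be the probability that a directed edge has $\sigma=1$. Independence of the branches gives $x=(1-x/m)^{m-1}$. This is the stationarity condition of the concave function in (1), so $x$ is its maximizer. Since $D_v\sim\mathrm{Bin}(m,x/m)$,

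$$
2\,\mathbb Ey_v=2-2\Pr(D_v=0)-\Pr(D_v=1)=2-2(1-x/m)^m-x^2=\gamma_m .
$$

Now take finite $m$-regular bipartite graphs with $N$ nodes per side and girth tending to infinity. The component of any port or edge converges in law to its counterpart in the tree. Counting by edges gives $\mathbb E\nu/(mN)\to\pi_0$. Counting by the $2mN$ ports and using Lemma 3 gives $\mathbb E\nu/(mN)\to\gamma_m$. Finally, $\mathbb E\kappa=2\beta_mmN$, so $\pi_1=2\beta_m-2\gamma_m$. ∎

For graphs with short cycles we use the constant

$$
\hat\gamma_m=\beta_m-a_m+1-(1-a_m/m)^m,\qquad a_m=(1-1/m)^{m-1}.
$$

**Lemma 5.** *Let $F$ be a uniformly labeled simple bipartite graph with $N$ nodes per side and maximum degree at most $m$. Then:*

1. *$\mathbb E\kappa(G)\le2\beta_m mN$.*
2. *$\mathbb E\nu(G)\le\hat\gamma_m mN$.*
3. *For each $\eta>0$ there is $g=g(m,\eta)$ such that $\mathbb E\nu(G)\le(\gamma_m+\eta)mN$ whenever $F$ has girth at least $g$.*

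**Proof.** Attach infinite trees to $F$ to make it $m$-regular, and label the new edges uniformly. This creates no cycle. The new conflict graph $G^+$ contains $G$. Each port is non-isolated in $G^+$ with probability $\beta_m$, which proves the first claim.

For the second claim, take the sending ports of degree at least two in $G^+$, together with the receiving ports adjacent to a port of degree one. These ports cover every edge. A sending port is taken with probability $\beta_m-a_m$. The $m$ edges at a receiving node lead to distinct nodes, so each is alone at its sending port independently with probability $a_m$. A receiving port is therefore taken with probability $1-(1-a_m/m)^m$. Summing over the original ports proves the claim.

For the third claim, choose $s$ so that the component of a port in Lemma 4 has more than $s$ vertices with probability at most $\eta/2$. Let $g=2s+3$. Components of $G^+$ with at most $s$ vertices are then trees. Give their vertices weight $y_v$, and give all other vertices weight one. By Lemma 3, this is a fractional vertex cover.

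The weight of a port is determined within distance $s$ of its node, where the graph is an $m$-regular tree. Its mean is therefore at most $(\gamma_m+\eta)/2$. Summing over the $2mN$ original ports completes the proof. ∎

## IV. The Lower Bound

**Theorem 6.** *Fix $m\ge2$.*

1. *For every $\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, every top-down scheme with $b\le n^{1+c}$ bits of advice has an $n^{-c}$-diffuse input on which*
$$\rho\ge f_m(S)-\varepsilon .$$
2. *If $n>1$ and $m$ divides $n-1$, every top-down scheme with $b$ bits of advice has an input with $A_{ij}=1$ for all $i\ne j$ on which*
$$
\rho\ge\max\{1-\hat\gamma_mS,\ 2-2\beta_mS\}-\sqrt{\frac m{n-1}}-\sqrt{\frac b{n(n-1)}} .
$$

*In both inputs, every port that has traffic has load exactly $\Delta$.*

**Proof.** Let $H$ be a simple $d$-regular graph on $N\le n$ of the servers, where $m$ divides $d$. Let $F$ be its double cover. We choose $H$ in Step 4.

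**Step 1: Hide one entry in each block.** For a labeling $z$ of $F$, let $X^z$ have a single entry equal to one in each block $(i,j)\in F$, at the position named by the labels. All other blocks are zero. Put $\Delta=d/m$, so that $W=Nd=mN\Delta$.

Draw $z$ uniformly. Change as few labels as possible to obtain a labeling $z'$ in which every label occurs $d/m$ times at every node. Each original label count has variance at most $d/m$. Hence the expected number of changes at a node is at most $\frac m2\sqrt{d/m}$, and the Hamming distance satisfies

$$
\mathbb E\,\mathrm{dist}(z,z')\le W\sqrt{m/d}. \tag{3}
$$

The input to the scheme is $X^{z'}$. All these inputs have scale $\Delta$ and the same summary. The scheme therefore uses at most $2^b$ plans on them.

**Step 2: Bound the cost of a fixed plan.** Let $P$ be one of these plans, with length $S_P\Delta$. Let $C_P(z)$ be the least transfer volume of a refinement of $P$ for $X^z$.

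If one label changes, we can keep the positions of all links, and the volume changes by at most one. Thus $C_P$ is finite for every labeling and is 1-Lipschitz in Hamming distance.

For a link matrix $K$, let $G_K$ be the conflict graph under $z$ of the edges $(i,j)\in F$ with $K_{ij}\ge1$. These edges form a simple graph of maximum degree at most $m$.

Consider a pattern for $K$ that is used in a refinement for $X^z$. Suppose it has $\ell$ links and total cost $w$. Its links of cost zero form a matching of $G_K$. Also, exactly $2\ell-w$ link ends sit at the port of the entry they carry, and these ports are distinct. Therefore

$$
\ell-w\le\nu(G_K),\qquad 2\ell-w\le\kappa(G_K). \tag{4}
$$

Weighting by durations and summing gives

$$
W-C_P(z)\le\sum_Kt_K\nu(G_K),\qquad 2W-C_P(z)\le\sum_Kt_K\kappa(G_K).
$$

Let $\gamma'=\hat\gamma_m$, or let $\gamma'=\gamma_m+\eta$ if $H$ has girth at least $g(m,\eta)$. Since $mN\sum_Kt_K=S_PW$, Lemma 5 yields

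$$
\mathbb E\,C_P(z)\ge W\tilde f(S_P),\qquad \tilde f(S)=\max\{1-\gamma'S,\ 2-2\beta_mS,\ 0\}. \tag{5}
$$

**Step 3: Account for the advice.** Put $Z_P=\mathbb EC_P-C_P(z)$. This is a centered 1-Lipschitz function of $2W$ independent labels. The bounded-differences inequality [12] gives $\mathbb Ee^{\theta Z_P}\le e^{\theta^2W/4}$ for all $\theta>0$. By Jensen's inequality,

$$
\mathbb E\max_PZ_P\le\inf_{\theta>0}\Big(\frac{b\ln2}\theta+\frac{\theta W}4\Big)\le\sqrt{bW}.
$$

Whichever plan $P$ the scheme selects for $X^{z'}$, it pays

$$
C\ge C_P(z')\ge W\tilde f(S_P)-\max_{P'}Z_{P'}-\mathrm{dist}(z,z').
$$

Together with (3), this gives

$$
\mathbb E\big[\rho-\tilde f(S)\big]\ge-\sqrt{m/d}-\sqrt{b/W}. \tag{6}
$$

So some input satisfies (6) without the expectation.

**Step 4: Choose the server graph.** For the second claim, let $H$ be the complete graph on all $n$ servers.

For the first claim, let $\eta=\varepsilon/4$, $g=g(m,\eta)$ and $c=1/(2g)$. Let $d$ be the largest multiple of $m$ with $d^g\le n$. Let $H$ consist of as many disjoint copies of an Erdős–Sachs graph as fit, so that $N\ge n/2$.

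As $n\to\infty$, both $m/d$ and $b/W\le2n^c/d$ tend to zero. Every nonzero entry equals $(m/d)\Delta$, which is eventually at most $n^{-c}\Delta$. Finally, $\tilde f\ge f_m-2\eta$, because $1-\gamma_mS$ is positive only when $S<2$. The claim now follows from (6). ∎

The input distribution does not depend on the scheme, and $\tilde f$ is convex. Hence the theorem also holds for randomized schemes, with $S$ and $\rho$ replaced by their expectations.

For fixed $m$, the order $n^2$ of the advice in the second claim is best possible. With $O_{m,\varepsilon}(n^2)$ bits, one can report each entry of each nonzero block, rounded up to a multiple of $\varepsilon A_{ij}/m^2$. The rounded matrix has scale $(1+\varepsilon)\Delta$. Its flat decomposition gives $S\le1+\varepsilon$ and $\rho=0$.

## V. Attaining the Lower Bound for Diffuse Traffic

The construction connects each server to about $m$ different servers at a time. The links are drawn so that every entry sees approximately the random tree of Lemma 4.

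**Theorem 7.** *For every $m\ge2$ and $\varepsilon>0$ there is $\delta>0$ with the following property. For every $n$ and $S_0\ge1$, some top-down scheme without advice has*

$$
S\le S_0+\varepsilon,\qquad\rho\le f_m(S_0)+\varepsilon
$$

*on every $\delta$-diffuse matrix of divisible data. Its plan depends only on $A$ and $\Delta$. If $S_0\ge1/\gamma_m$, it makes no transfers.*

**Proof.** Normalize $\Delta=1$.

**Step 1: Pad the matrix.** Add $h=\lceil\max\{n,1/\delta\}\rceil$ dummy servers. Spread the deficit of each real row evenly over the $mh$ dummy columns, and do the same for each real column. Set every dummy-to-dummy entry equal to

$$
\frac1{mh}\Big(1-\frac{mn-W}{mh}\Big).
$$

All row and column sums are now one, and all entries are at most $\delta$. The new block sums are determined by the old ones. We keep the notation $x_e$ and $A$ for the padded matrix.

**Step 2: Draw a link matrix and a pattern.** Fix $\tau>0$. For each entry $e$ and each of $m$ *colors*, generate *proposals of type $e$* by an independent Poisson process of rate $x_e/m$ on $[0,\tau]$. Scan the proposals in time order. Accept a proposal unless it shares a node with an accepted proposal of the same color.

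Let $K$ count the accepted proposals between each pair of nodes. Each color forms a matching, so $K$ is a link matrix. The proposals of one color between nodes $i$ and $j$ have total rate $A_{ij}/m$. Thus the law of $K$ depends only on $A$.

Through their types, the accepted proposals form a multigraph on the ports. Divide its edges into classes as in Section III. Give an edge of class 0 both of its own ports. Give an edge of class 1 the port that picked it. No port is given twice.

Each node has at most $m$ edges, so the remaining edge ends can be placed on distinct unused ports. This produces a pattern for $K$ in which a link of class $k$ costs at most $k$.

Let $\mu_{e,k}$ be the expected number of links of type $e$ and class $k$. In Steps 3 and 4 we show that, for any $\eta>0$, suitable $\tau$ and $\delta$ depending only on $m$ and $\eta$ give

$$
|\mu_{e,k}-\pi_kx_e|\le\eta x_e\qquad\text{for all }e,k. \tag{7}
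$$

Insert an extra *root* proposal of type $e$ and a fixed color at time $t$. The Mecke formula for Poisson processes [13] and the symmetry of the colors give

$$
\mu_{e,k}=x_e\int_0^\tau\Pr(\text{the root is accepted and has class }k)\,dt. \tag{8}
$$

**Step 3: Analyze an ideal tree.** Explore the proposals breadth first from the two nodes of the root. In the *ideal* exploration, each node receives a fresh Poisson process of child proposals, and each child leads to a new copy of its far node. Call a child *marked* if it shares a port with its parent proposal.

Every port has load one. So, whatever the history, the children of each color arrive at rate one and are marked independently with probability $1/m$. The tree with its colors, times and marks therefore has a law that does not depend on $X$, $n$ or $e$.

We analyze greedy acceptance by a branching argument in the manner of [10]. Whether a proposal is accepted depends only on paths of its color along which times decrease. The expected number of such downward paths of length $j$ from a node is $\tau^j/j!$. Thus acceptance is almost surely determined by a finite part of the tree.

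Fix a color, and keep only the descendants of a node. Let $q(t)$ be the probability that the node is unmatched at time $t$. This happens exactly when no child proposal at a time $s<t$ finds its far node unmatched within that node's own subtree. Hence

$$
q(t)=\exp\Big(-\int_0^tq(s)\,ds\Big),\qquad\text{so}\qquad q(t)=\frac1{1+t}.
$$

The root is accepted with probability $q(t)^2$. The integral of this probability over $[0,\tau]$ is $p=\tau/(1+\tau)$.

Suppose an accepted proposal enters a node. No other proposal of its color is accepted there. For each other color, the cluster of the node in that color consists of descendants and has not yet been examined. It supplies an accepted proposal at the node with probability $1-q(\tau)=p$, independently of the other colors. That proposal is marked with probability $1/m$.

The port-level component of an accepted root therefore consists of two independent Galton–Watson trees with offspring law $\mathrm{Bin}(m-1,p/m)$. As $\tau\to\infty$, this law converges in total variation to the law in Lemma 4. Fix $\tau$ so that the ideal value of the integral in (8) is within $\eta/2$ of $\pi_k$ for each $k$.

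**Step 4: Couple with the real process.** Take $t$ uniform on $[0,\tau]$. The acceptance of the root and its component are almost surely determined by a finite part of the ideal tree. So there is $J=J(m,\tau,\eta)$ such that the exploration determines them before meeting more than $J$ nodes, except with probability $\eta/(4\tau)$.

The real and ideal explorations can be coupled until an ideal proposal leads to a node that has already been met. Given its near port, a proposal leads to any specified node with probability at most $m\delta$. A repetition among the first $J$ nodes therefore has probability at most $J^2m\delta$. Choose $\delta$ to make this at most $\eta/(4\tau)$. The real and ideal integrals in (8) then differ by at most $\eta/2$, which proves (7).

**Step 5: Build the plan.** Fix $k\in\{0,1,2\}$. Keep the links of class at most $k$ between real servers, and restrict $K$ to the real servers. Put

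$$
T=\frac1{\pi_0+\dots+\pi_k-3\eta},\qquad t_K=T\Pr(K).
$$

Divide $t_K$ among patterns according to their conditional law given $K$. By (7), every entry is offered at least $x_e$ units of service. We remove any surplus by idling links. Also by (7), $\rho\le T\sum_{j\le k}j(\pi_j+\eta)$.

As $\eta\to0$, the three resulting guarantees for $(S,\rho)$ tend to

$$
\Big(\frac1{\gamma_m},\,0\Big),\qquad
\Big(\frac1{2\beta_m-\gamma_m},\ \frac{2\beta_m-2\gamma_m}{2\beta_m-\gamma_m}\Big),\qquad
\big(1,\ 2-2\beta_m\big).
$$

The first two points lie on the line $\rho=1-\gamma_mS$, and the last two lie on $\rho=2-2\beta_mS$. They are the corners of $f_m$ on $[1,\infty)$. Convex combinations of the plans and their refinements give the points in between. For $S_0\ge1/\gamma_m$ we use $k=0$, which makes no transfers. ∎

## VI. Arbitrary and Dynamic Traffic

### A. Arbitrary Traffic Matrices

Let $r_u$ be the load of port $u$. Let $L$ be the largest row or column sum of $A$, divided by $m$. This is the server-level completion-time bound of [1]. A port carries at most $T$ units in time $T$, so every schedule of length $T$, top-down or not, has

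$$
C\ge\sum_u\big(r_u-\min\{r_u,T\}\big). \tag{9}
$$

**Theorem 8.** *Let $X$ be any traffic matrix.*

1. *For every $T\ge L$, there is a plan of length $T$, depending only on $A$ and $T$, that has a refinement with*
$$C\le\sum_u\big(r_u-\beta_m\min\{r_u,T\}\big).$$
*If $X$ and $T$ are integral, a randomized plan achieves this in expectation with indivisible packets. If $X$ has scale $\Delta$, then $T=\Delta$ gives $S=1$ and $\rho\le f_m(1)=2(1-1/m)^m$.*
2. *If $X$ has scale $\Delta$, there is a plan depending only on $A$ and $\Delta$ with $\rho=0$ and $S\le2/\big(1-(1-2/m)^m\big)<2.32$.*

**Proof.** By the BvN theorem, $A/(mT)$ is the mean of a random subpermutation matrix. Let $K=Q_1+\dots+Q_m$ be a sum of independent copies. Each link in block $(i,j)$ independently draws an entry $e$ of that block with probability $x_e/A_{ij}$. Entry $e$ is drawn $x_e/T$ times in expectation, so the durations $t_K=T\Pr(K)$ serve $X$.

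Give each port that was drawn to one of the links that drew it, and place the other link ends on unused ports. Each $Q_j$ draws port $u$ independently with probability $r_u/(mT)$. The transfer volume due to $u$ is therefore

$$
r_u-T\Big[1-\Big(1-\frac{r_u}{mT}\Big)^m\Big]\le r_u-\beta_m\min\{r_u,T\},
$$

because the bracket is concave and increasing in $r_u\in[0,mT]$.

In the integral case, write $A$ as a sum of $mT$ subpermutation matrices, some possibly zero. Assign the packets of each block to the corresponding ones. Shuffle the matrices uniformly and use $m$ of them in each slot. Port $u$ occurs in exactly $r_u$ matrices, so a slot misses it with probability

$$
\binom{mT-r_u}{m}\Big/\binom{mT}m\le\Big(1-\frac{r_u}{mT}\Big)^m.
$$

The same bound follows.

For the second claim, use the independent draws with $T=\Delta$. Keep a link of $Q_j$ only if none of $Q_1,\dots,Q_{j-1}$ drew either of its ports. This has conditional probability at least $(1-2/m)^{j-1}$. The kept links need no transfers, and they serve entry $e$ at rate at least

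$$
\frac{x_e}{m\Delta}\sum_{j=1}^m\Big(1-\frac2m\Big)^{j-1}=\frac{x_e}{\Delta}\cdot\frac{1-(1-2/m)^m}2 .
$$

Lengthening the plan accordingly proves the claim. ∎

The first part can be used inside DFS, with frame length $\max\{1,\lceil L\rceil\}$. The stability proof in [1, Sec. V] needs only that each frame clears its backlog within $L+1$ slots. Thus the mean frame length remains bounded under independent Poisson arrivals whenever every node has total rate below $m$. In each frame, the expected number of transfers exceeds the unavoidable amount (9) by at most $2(1-1/m)^m$ per packet.

### B. Stability Under Poisson Arrivals

Now let time be slotted, and let unit packets arrive as independent Poisson streams. Their rate matrix $\Lambda$ has scale $\lambda$. An online scheduler is *top-down* if its link matrices depend only on $\lambda$, the server-level rates, the server-level arrivals and its own random bits. Its patterns may depend on everything, including $\Lambda$. DFS with balancing [1] is such a scheduler.

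Let $M(t)$ count the arrivals up to slot $t$, and let $C(t)$ count the transfers. Let $B(t)$ be the backlog, with $B(0)=0$.

**Theorem 9.** *Fix $m\ge2$, $\lambda\in(0,1)$ and $\varepsilon>0$.*

1. *For every $\delta>0$ and all large $n$, every top-down online scheduler has a $\delta$-diffuse rate matrix of scale $\lambda$ for which*
$$\limsup_{t\to\infty}\frac{\mathbb E[C(t)+2B(t)]}{\mathbb EM(t)}\ge f_m(1/\lambda)-\varepsilon .$$
2. *There is $\delta>0$ such that, for every $n$, some top-down online scheduler has $\sup_t\mathbb EB(t)<\infty$ and $\mathbb EC(t)\le(f_m(1/\lambda)+\varepsilon)\,\mathbb EM(t)$ for every $\delta$-diffuse rate matrix of scale $\lambda$. If $\lambda<\gamma_m$, it makes no transfers.*

**Proof.** Use $\Lambda=(\lambda/\Delta)X^{z'}$, with the graph chosen for the first part of Theorem 6. Then $\mathbb EM(t)=\lambda mNt$. The server-level arrivals, and hence the link matrices, are independent of $z$.

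By (3), measuring costs against $z$ instead of $z'$ adds at most $\sqrt{m/d}\,\mathbb EM(t)$ in expectation. Sum (4) over the first $t$ slots, in which $M(t)-B(t)$ packets are delivered. Lemma 5 gives

$$
\mathbb E[C(t)+2B(t)]\ge\big(\tilde f(1/\lambda)-\sqrt{m/d}\big)\,\mathbb EM(t),
$$

where the expectation includes $z$. There are finitely many labelings, so one of them satisfies this inequality for infinitely many $t$. This proves the first claim.

For the second claim, apply Theorem 7 to $\Lambda$, with $S_0$ slightly below $1/\lambda$ and a tolerance small enough that $T<1$. If $\lambda<\gamma_m$, take $S_0\ge1/\gamma_m$. Choose $\alpha>1$ close to one with $\alpha T\le1$. In each slot, independently draw $K$ with probability $\alpha t_K$, and idle with the remaining probability. Then draw a pattern according to the refinement.

The queue of each entry is offered bounded i.i.d. service whose mean is $\alpha$ times its arrival rate. It is therefore a reflected random walk with negative drift and finite variance, and its mean stays bounded. The expected cost per slot is at most $\alpha$ times the transfer volume of the refinement. Continuity of $f_m$ completes the proof. ∎

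In particular, $\gamma_m$ is the load threshold for stability without balancing in this setting.

## VII. Numerical Comparison

The table evaluates the two ends of the trade-off, rounded to two decimals. The lower bounds and optima are limits for large $n$.

| | $m=2$ | $m=4$ | $m=8$ | $m\to\infty$ |
|---|---|---|---|---|
| **$S$ with no transfers** | | | | |
| Scheme of [1] on the example of Section II | 2 | 4 | 8 | $\infty$ |
| Upper bound for all traffic (Theorem 8) | 2.00 | 2.13 | 2.22 | 2.31 |
| Optimum for diffuse traffic, $1/\gamma_m$ | 1.50 | 1.68 | 1.76 | 1.84 |
| Lower bound for uniform $A$, $1/\hat\gamma_m$ | 1.45 | 1.61 | 1.68 | 1.75 |
| **$\rho$ at $S=1$** | | | | |
| Scheme of [1] on the example of Section II | 1.00 | 1.50 | 1.75 | 2.00 |
| Optimum for all traffic, $2(1-1/m)^m$ | 0.50 | 0.63 | 0.69 | 0.74 |

For $m=8$, the middle corner of the curve is $(S,\rho)\approx(1.34,0.24)$. On diffuse traffic, a schedule that is about one third longer thus saves about two thirds of the transfers needed at full speed.

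## VIII. Conclusion

Fixing the server-level schedule from aggregates has a cost even when all GPUs are equally loaded. At full speed, the worst-case balancing volume of [1] can be reduced from $2(1-1/m)$ to $2(1-1/m)^m$ transfers per packet. No top-down scheme can reduce it further as $n\to\infty$. Without balancing, the worst-case slowdown on diffuse traffic can be reduced from $m$ to $1/\gamma_m$, and no further. Between these ends, the optimal trade-off for diffuse traffic consists of two line segments.

Two questions remain open. For $S>1$, we have not shown that $f_m$ is attainable when some entries are comparable to $\Delta$. We also do not know whether $\hat\gamma_m$ can be replaced by $\gamma_m$ when the server-level demand is uniform.
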